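# CONVERGENCE AND UNIVERSAL DYNAMICS OF TWO RELAXED INERTIAL ALGORITHMS ON INCONSISTENT SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two relaxed algorithms with alternated inertia of Ogbuisi, Shehu and Yao when the split feasibility problem has no solution. For smooth constraint functions that take negative values, and a small initial step, the first algorithm converges weakly to a minimizer of the output constraint function over the input set, provided that one exists. The second can behave in an essentially arbitrary way. For each $k$ we construct a single problem in $\mathbb R^{k+1}$, given by a half-space and a smooth strongly convex inequality, on which it simulates every continuous vector field on $\mathbb R^k$. The simulation is read through a smooth map, up to a change of time, and holds on any compact set and to any accuracy once the initial step is small enough. In particular, one problem in $\mathbb R^4$ has chaotic iterates for all sufficiently small steps. With $d+1$ constraint sets, the direction field of the algorithm can be made equal to any smooth field on a compact subset of $\mathbb R^d$, and $d$ sets do not suffice.

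**Key Words and Phrases:** Split feasibility problems, inconsistent constraints, relaxed CQ algorithms, alternated inertia, subgradient projection, universality.

**2020 Mathematics Subject Classification:** 65K10, 90C25, 47J25, 37N40.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. The split feasibility problem (SFP) of Censor and Elfving [6] asks for

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$

Its multiple-sets version (MSFP) [7] asks for

$$x\in C_1\cap\dots\cap C_t\quad\text{with}\quad Ax\in Q_1\cap\dots\cap Q_r. \tag{1.2}$$

We write $\Omega$ for the solution set and call the problem inconsistent if $\Omega=\emptyset$.

Byrne's CQ algorithm [5] solves (1.1) with exact projections onto $C$ and $Q$. For level sets $C=\{c\le0\}$ and $Q=\{q\le 0\}$, Yang [22] replaced these by projections onto half-spaces, obtained by linearizing $c$ and $q$. Wang [20] combined this relaxation with the splitting method of Tseng [19]. Ogbuisi, Shehu and Yao [16] added alternated inertia and a self-adaptive step. They gave a projected algorithm for (1.1) and a simultaneous algorithm for (1.2), and proved that both converge weakly if $\Omega\ne\emptyset$. When $t=r=1$, the two algorithms apply to the same problem, use the same half-spaces and have the same convergence theorem. We ask whether they still behave alike when $\Omega=\emptyset$.

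With exact projections, inconsistency does little harm. The CQ algorithm and the simultaneous methods then minimize a weighted sum of squared distances, when a minimizer exists [5, 7, 9]; see the survey [8]. Less is known for half-space relaxations. The closest work that we know is that of Butnariu, Censor, Gurfil and Hadar [4]. They noted the lack of a theory for simultaneous subgradient projections in the inconsistent case, observed irregular oscillations numerically, and obtained guarantees for a different method. Nonconvergence for a subgradient projector without fixed points is illustrated in [2], and negative results for cyclic projections are proved in [1, 10]. These works do not determine how complicated the dynamics of a simultaneous method can be for arbitrarily small steps.

The purpose of this paper is to show that the two algorithms of [16] lie at opposite extremes. Our contributions are the following.

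1. The projected algorithm converges weakly to a minimizer of $q\circ A$ over $C$. We assume that a minimizer exists, that $c$ and $q$ are smooth and take negative values, and that the initial step is small (Theorem 3.4).
2. On one fixed, specially constructed problem with only two sets, the simultaneous algorithm with small steps simulates every continuous vector field on $\mathbb R^k$, in the approximate sense of Definition 3.5 (Theorem 3.9). This is our main result. Theorem 3.4 applies to the same problem.
3. With $d+1$ sets, every smooth field on a compact subset of $\mathbb R^d$ is exactly the direction field of the simultaneous algorithm. The number $d+1$ is optimal (Theorem 3.11).
4. For all sufficiently small steps we obtain nonconvergence from an open set of starting points, and symbolic chaos (Section 4).

The mechanism is that the relaxed displacement for $Q$ is a scalar multiple of $\nabla(q\circ A)$. The scalar depends on derivatives of $q$ transversal to the range of $A$, which convexity leaves almost free. In the projected algorithm it only rescales the gradient step. In the simultaneous algorithm it is weighed against the displacement for $C$, and so acts as a feedback control.

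The third result is modelled on the Sonnenschein–Mantel–Debreu theorem for excess demand functions [11]. The proof of the second uses pole placement [21], first-order averaging [18], and the packing of a dense family of systems into small regions, as in the universal dynamics of [3].

## 2. Preliminaries

Throughout, $A\ne0$, $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$. **All constraint functions are convex and Fréchet differentiable, and each takes a negative value.** We put $g_j=q_j\circ A$, and drop the indices when there is only one set of the given kind. The closed ball with centre $p$ and radius $R$ is $\mathbb B(p,R)$, and $a_+=\max\{a,0\}$.

For $w\in H_1$ let

$$C_i(w)=\{x: c_i(w)+\langle\nabla c_i(w),x-w\rangle\le0\},$$
$$Q_j(w)=\{y: q_j(Aw)+\langle\nabla q_j(Aw),y-Aw\rangle\le0\}.$$

These sets contain $C_i$ and $Q_j$. Given weights $l_i,\lambda_j>0$, define

$$f_w(x)=A^*(I-P_{Q(w)})Ax,$$
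$$F_w(x)=\sum_{i=1}^t l_i(x-P_{C_i(w)}x)+\sum_{j=1}^r\lambda_jA^*(I-P_{Q_j(w)})Ax,$$

where $P$ denotes the metric projection. The formula for the projection onto a half-space gives

$$f_w(x)=\frac{\big(g(w)+\langle\nabla g(w),x-w\rangle\big)_+}{\|\nabla q(Aw)\|^2}\,\nabla g(w). \tag{2.1}$$

Likewise, the *direction field* $V(w):=F_w(w)$ is

$$V(w)=\sum_{i=1}^t l_i\frac{c_i(w)_+}{\|\nabla c_i(w)\|^2}\nabla c_i(w)+\sum_{j=1}^r\lambda_j\frac{g_j(w)_+}{\|\nabla q_j(Aw)\|^2}\nabla g_j(w). \tag{2.2}$$

A quotient with zero numerator is read as zero. A constraint function is negative wherever its gradient vanishes, so in finite dimensions $F_w(x)$ is continuous in $(w,x)$.

**Lemma 2.1.** ([5, 7]) *For each $w$ and all $x,y\in H_1$,*

$$\langle f_w(x)-f_w(y),x-y\rangle\ge\|A\|^{-2}\|f_w(x)-f_w(y)\|^2.$$

*The map $f_w$ is Lipschitz with constant $\|A\|^2$, and $F_w$ is Lipschitz with constant $\sum_i l_i+\|A\|^2\sum_j\lambda_j$.*

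**Lemma 2.2.** ([17]) *Let $S\neq\emptyset$. If $\lim\|w_n-x\|$ exists for every $x\in S$, and every weak sequential cluster point of $\{w_n\}$ lies in $S$, then $\{w_n\}$ converges weakly to a point of $S$.*

**Lemma 2.3.** ([15, Section 8.3]) *Let $g,c:H_1\to\mathbb R$ be convex, with $\inf c<0$. If $g_*=\inf\{g(x):c(x)\le0\}$ is finite, then there is $\nu\ge0$ with $g+\nu c\ge g_*$ on $H_1$.*

## 3. Main results

We first recall Algorithms 3.1 and 3.5 of [16].

**Algorithm 3.1 (projected, for $t=r=1$).**

**Initialization:** Take $\tau_1>0$, $\theta\in(0,1]$, $\mu\in(0,1)$, $0\le\alpha_n\le\big(\frac{1-\mu}{1+\mu}\big)^2$ and $x_0,x_1\in H_1$.

**Step 1:** Put $w_n=x_n$ for even $n$, and $w_n=x_n+\alpha_n(x_n-x_{n-1})$ for odd $n$.

**Step 2:** Put $T_n=f_{w_n}$ and $y_n=P_{C(w_n)}(w_n-\tau_nT_nw_n)$.

**Step 3:** Put

$$x_{n+1}=(1-\theta)w_n+\theta y_n+\theta\tau_n(T_nw_n-T_ny_n),$$
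$$\tau_{n+1}=\min\Big\{\tau_n,\frac{\mu\|w_n-y_n\|}{\|T_nw_n-T_ny_n\|}\Big\},$$

with $\tau_{n+1}=\tau_n$ if the denominator vanishes.

**Algorithm 3.2 (simultaneous).** Proceed as above, but in Step 2 put $T_n=F_{w_n}$ and $y_n=w_n-\tau_nT_nw_n$.

We omit the stopping test $y_n=w_n$, after which the sequence is constant. We call $w_1$ the starting point; any value of $w_1$ is obtained by taking $x_0=x_1$. The letter $L$ denotes the Lipschitz constant of $T_n$ given by Lemma 2.1.

The next lemma uses the equivalence between alternated inertia and alternated relaxation noted in [13].

**Lemma 3.3.** *Let $\tau_1\le\mu/L$. In both algorithms, $\tau_n=\tau_1=:\tau$ for all $n$, and*

$$x_{n+1}=w_n-\theta\Delta_n,\qquad w_{n+1}=w_n-\theta_n\Delta_n, \tag{3.1}$$

*where $\Delta_n=w_n-y_n-\tau(T_nw_n-T_ny_n)$ and*

$$\theta\le\theta_n\le\bar\theta:=1+\Big(\frac{1-\mu}{1+\mu}\Big)^2<2.$$

*In Algorithm 3.2, moreover,*

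$$w_{n+1}=w_n-h_n\big(V(w_n)+e_n\big),\qquad \theta\tau\le h_n\le2\tau,\quad\|e_n\|\le\tau L\|V(w_n)\|. \tag{3.2}$$

*Proof.* The quotient in Step 3 is at least $\mu/L$, so the step never changes. Steps 1 and 3 give (3.1), with $\theta_n=\theta$ for odd $n$ and $\theta_n=\theta(1+\alpha_{n+1})$ for even $n$. In Algorithm 3.2 we have $\Delta_n=\tau T_ny_n$ and $\|T_ny_n-V(w_n)\|\le L\|y_n-w_n\|=\tau L\|V(w_n)\|$. □

**Theorem 3.4.** *Let $\nabla c$ and $\nabla q$ be Lipschitz on bounded sets. Suppose that $g=q\circ A$ attains its minimum $g_*>0$ over $C$, and let $S$ be the set of minimizers. For every $\mu\in(0,1)$ and every bounded $U\subset H_1$, there is $\bar\tau>0$ with the following property. If $\tau_1\le\bar\tau$ and $w_1\in U$, then the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $S$.*

*Proof.* Fix $p\in S$, a radius $R$ with $U\subset\mathbb B(p,R)$, a point $z$ with $q(z)=-\delta<0$, and $\nu$ as in Lemma 2.3. Put

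$$R'=2R+\frac{\|Ap-z\|}{\|A\|},\qquad\bar\rho=\frac{(\|A\|R'+\|Ap-z\|)^2}{4\delta}.$$

Let $\Gamma>0$ be a Lipschitz constant of $\nabla(g+\nu c)$ on $\mathbb B(p,R')$, and let

$$\tau=\tau_1\le\bar\tau:=\min\Big\{\frac{\mu}{\|A\|^2},\frac{(2-\bar\theta)(1-\mu)^2}{2\bar\rho\Gamma}\Big\}.$$

Assume that $\|w_n-p\|\le R$, and drop the index $n$. Since $p\in C(w)$ and $z\in Q(w)$,

$$\|y-p\|\le R+\tau\|A\|\,\|Aw-z\|\le R'.$$

Let $\ell_c$ and $\ell_g$ be the linearizations of $c$ and $g$ at $w$, and let $\zeta=\nabla q(Aw)$. By (2.1), $f_w(y)=\rho\nabla g(w)$ with $\rho=\ell_g(y)_+/\|\zeta\|^2$. Convexity of $q$ gives $\langle\zeta,Ay-z\rangle\ge\ell_g(y)+\delta$. Hence, if $\rho>0$,

$$\rho\le\|Ay-z\|^2\frac{\ell_g(y)}{(\ell_g(y)+\delta)^2}\le\bar\rho.$$

Let $x^*\in S$. The vector $\Delta-\tau f_w(y)=w-\tau f_w(w)-y$ is normal to $C(w)$ at $y$. Also $x^*\in C(w)$ and $\ell_g(x^*)\le g_*$. Therefore

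$$\langle\Delta,y-x^*\rangle\ge\tau\rho\,\big(\ell_g(y)-g_*\big). \tag{3.3}$$

Since $\ell_c(y)\le0$,

$$\ell_g(y)\ge\ell_g(y)+\nu\ell_c(y)\ge(g+\nu c)(y)-\frac\Gamma2\|w-y\|^2\ge g_*-\frac\Gamma2\|w-y\|^2. \tag{3.4}$$

Put $v=\tau(f_w(w)-f_w(y))$, so that $\Delta=w-y-v$. Lemma 2.1 gives $\|v\|\le\mu\|w-y\|$ and $\langle w-y,v\rangle\ge\|v\|^2$. Thus

$$\|\Delta\|\ge(1-\mu)\|w-y\|,\qquad\langle\Delta,w-y\rangle\ge\|\Delta\|^2. \tag{3.5}$$

Combining (3.3)–(3.5) with the choice of $\bar\tau$, we get

$$\langle\Delta,w-x^*\rangle\ge\Big(1-\frac{\tau\bar\rho\Gamma}{2(1-\mu)^2}\Big)\|\Delta\|^2\ge\Big(1-\frac{2-\bar\theta}{4}\Big)\|\Delta\|^2.$$

By (3.1), it follows that

$$\|w_{n+1}-x^*\|^2\le\|w_n-x^*\|^2-\frac{\theta(2-\bar\theta)}2\|\Delta_n\|^2. \tag{3.6}$$

Taking $x^*=p$ shows by induction that $\|w_n-p\|\le R$ for all $n$. So (3.6) holds for all $n$ and all $x^*\in S$. Consequently $\Delta_n\to0$ and $w_n-y_n\to0$.

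The gradients along $\{w_n\}$ are bounded. Since $y_n\in C(w_n)$, we obtain $\limsup c(w_n)\le0$. At indices where $\ell_g(y)>g_*$, the number $\rho$ is bounded below by a positive constant, while the left side of (3.3) tends to zero. Hence $\limsup g(w_n)\le g_*$.

By weak lower semicontinuity, all weak cluster points of $\{w_n\}$ lie in $S$. Lemma 2.2 and $x_{n+1}-w_n\to0$ complete the proof. □

We now turn to Algorithm 3.2.

**Definition 3.5.** Let $G:\mathbb R^k\to\mathbb R^k$ be continuous, let $K\subset\mathbb R^k$ be compact, and let $\delta>0$. Algorithm 3.2 *simulates $G$ on $K$ with accuracy $\delta$* if there are an open set $O\subset H_1$, a smooth map $\Phi:O\to\mathbb R^k$, an affine map $\iota:\mathbb R^k\to H_1$ and numbers $\bar\tau,\sigma>0$ such that:

(i) $\Phi^{-1}(K)$ is compact, $\iota(K)\subset O$, and $\Phi(\iota z)=z$ for $z\in K$;

(ii) for all parameters with $\tau_1\le\min\{\bar\tau,\mu/L\}$, the inclusion $w_n\in\Phi^{-1}(K)$ implies that $w_{n+1}\in O$ and that the points $z_n=\Phi(w_n)$ and $z_{n+1}=\Phi(w_{n+1})$ satisfy

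$$z_{n+1}=z_n+s_n\big(G(z_n)+\eta_n\big),\qquad\sigma\theta\tau_1\le s_n\le\delta,\quad\|\eta_n\|\le\delta. \tag{3.7}$$

Thus $\{z_n\}$ is an Euler scheme for $\dot z=G(z)$ with errors at most $\delta$. It can be started anywhere in $K$, and it runs for as long as it stays in $K$.

By a *model problem in $\mathbb R^d$* we mean an inconsistent problem (1.2) with

- $H_1=\mathbb R^d$, $H_2=\mathbb R^{d+1}$ and $Ax=(x,0)$;
- $t=1$ and $c$ affine and nonconstant, so that $C$ is a half-space;
- each $q_j$ of class $C^\infty$ and strongly convex, with bounded Hessian.

A model problem with $r=1$ satisfies the hypotheses of Theorem 3.4, and $S$ is then a single point.

**Lemma 3.6.** *Let $g$ be a quadratic function on $\mathbb R^d$ with positive definite Hessian and $\min g<0$. Let $\rho$ be smooth near a compact set $K$, with $\rho>0$ and $\rho\|\nabla g\|^2<g$ on $K$. Then there is a $C^\infty$ strongly convex function $q$ on $\mathbb R^{d+1}$, with bounded Hessian, such that $q(x,0)=g(x)$ for all $x$ and*

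$$\frac{g(x)}{\|\nabla q(x,0)\|^2}=\rho(x)\qquad(x\in K).$$

*Proof.* Choose $b\in C_c^\infty(\mathbb R^d)$ equal to $(g/\rho-\|\nabla g\|^2)^{1/2}$ on $K$, and put

$$q(x,s)=g(x)+\varepsilon b(x)\sin(s/\varepsilon)+Ms^2.$$

Then $\nabla q(x,0)=(\nabla g(x),b(x))$, which gives the required identity. The Hessian of $q$ is

$$\begin{pmatrix}\nabla^2g+\varepsilon\sin(s/\varepsilon)\nabla^2b&\cos(s/\varepsilon)\nabla b\\ \cos(s/\varepsilon)\nabla b^T&2M-\varepsilon^{-1}b\sin(s/\varepsilon)\end{pmatrix}.$$

For small $\varepsilon$, its upper left block is uniformly positive definite. With this $\varepsilon$ fixed, the whole matrix is bounded, and it is uniformly positive definite for large $M$. □

Write $\Lambda=\operatorname{diag}(1,2,\dots,d)$ and $\mathbf 1=(1,\dots,1)^T$.

**Lemma 3.7.** *Let $u\in C^\infty(\mathbb R^d)$, let $K\subset\mathbb R^d$ be compact, and let $l,\lambda>0$. There are a model problem with $r=1$ and a continuous function $\gamma>0$ on $K$ such that, with weights $l$ and $\lambda$,*

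$$-V(x)=\gamma(x)\big(-\Lambda x+u(x)\mathbf 1\big)\qquad(x\in K).$$

*Proof.* Take $c(x)=R-\langle\mathbf 1,x\rangle$, with $R$ so large that $c>0$ on $K$. For large $N$ put $p=-N\Lambda^{-1}\mathbf 1$ and

$$g(x)=\tfrac12\langle\Lambda(x-p),x-p\rangle-1,\qquad\gamma(x)=\frac{l\,c(x)}{d\,(N+u(x))}.$$

Then $\nabla g(x)=\Lambda x+N\mathbf 1$. As $N\to\infty$, uniformly on $K$, we have $0<\gamma\to0$ and

$$\frac{g}{\|\nabla g\|^2}\to\frac{\langle\Lambda^{-1}\mathbf 1,\mathbf 1\rangle}{2d}>0.$$

So Lemma 3.6 applies with $\rho=\gamma/\lambda$. By (2.2), on $K$,

$$V=-\frac{lc}{d}\mathbf 1+\gamma(\Lambda x+N\mathbf 1)=\gamma(\Lambda x-u\mathbf 1).$$

Finally, $\{g\le0\}\subset\mathbb B(p,\sqrt2)$, and this ball misses $C$ for large $N$. □

We next choose a linear feedback $u$ for which all orbits are periodic. Let $d=k+1\ge2$. For $\kappa\in\mathbb R^d$, the matrix $B=-\Lambda+\mathbf 1\kappa^T$ has characteristic polynomial

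$$\prod_{j=1}^d(s+j)-\sum_{j=1}^d\kappa_j\prod_{j'\ne j}(s+j').$$

The $d$ products in the sum form a basis of the polynomials of degree less than $d$. We can therefore fix $\kappa$ so that the eigenvalues of $B$ are $\pm i,\pm2i,\dots,\pm\lfloor d/2\rfloor i$, together with $0$ if $d$ is odd. They are distinct, so $e^{2\pi B}=I$.

By induction, the vectors $\mathbf 1,B\mathbf 1,\dots,B^{d-1}\mathbf 1$ have the same span as $\mathbf 1,\Lambda\mathbf 1,\dots,\Lambda^{d-1}\mathbf 1$. By the Vandermonde determinant, this span is $\mathbb R^d$. Hence

$$\operatorname{span}\{e^{-\phi B}\mathbf 1:\phi\in\mathbb R\}=\mathbb R^d. \tag{3.8}$$

A left eigenvector of $B$ gives a real-linear surjection $\xi:\mathbb R^d\to\mathbb C$ with $\xi(Bx)=i\xi(x)$. We identify the hyperplane $E=\{\operatorname{Im}\xi=0\}$ isometrically with $\mathbb R^k$, and put $\Sigma=\{z\in E:\xi(z)>0\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The map

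$$(\phi,z)\mapsto x=e^{\phi B}z$$

is a diffeomorphism of $\mathbb T\times\Sigma$ onto $\{\xi\neq0\}$, with inverse $\phi=\arg\xi(x)$, $z=e^{-\phi B}x$. We use $(\phi,z)$ as coordinates on this set, and write $\Phi'$ for the derivative of a map $\Phi$ with respect to $x$.

**Lemma 3.8.** *Let $G:E\to E$ be smooth, with compact support in $\Sigma$. There are smooth maps $v:\mathbb T\times\Sigma\to\mathbb R$ and $\chi:\mathbb T\times\Sigma\to E$, vanishing for $z\notin\operatorname{supp}G$, with the following properties. We have $\chi(0,z)=0$, and $\Phi_\varepsilon=z-\varepsilon\chi$ satisfies*

$$\Phi_\varepsilon'(x)\big(Bx+\varepsilon v(x)\mathbf 1\big)=\varepsilon G(\Phi_\varepsilon(x))+O(\varepsilon^2),$$

*uniformly in $x$, as $\varepsilon\to0$.*

*Proof.* For $z\in\Sigma$ we have $Bz\notin E$. So there is a unique decomposition

$$e^{-\phi B}\mathbf 1=\beta_0(\phi,z)Bz+\beta(\phi,z),\qquad\beta\in E,$$

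and $\beta_0,\beta$ are smooth. In our coordinates, the equation $\dot x=Bx+\varepsilon v\mathbf 1$ reads

$$\dot\phi=1+\varepsilon v\beta_0,\qquad\dot z=\varepsilon v\beta. \tag{3.9}$$

By (3.8), the vectors $\beta(\phi,z)$, $\phi\in\mathbb T$, span $E$ for each $z$. Hence

$$M(z)=\frac1{2\pi}\int_0^{2\pi}\beta\beta^T\,d\phi$$

is positive definite on $E$. Put $v=\langle\beta,M(z)^{-1}G(z)\rangle$. The mean of $v\beta$ over $\phi$ is then $G(z)$, so

$$\chi(\phi,z)=\int_0^\phi\big((v\beta)(\varphi,z)-G(z)\big)\,d\varphi$$

is $2\pi$-periodic in $\phi$. Both $v$ and $\chi$ have compact support. Along (3.9),

$$\dot\Phi_\varepsilon=\varepsilon v\beta-\varepsilon\,\partial_\phi\chi+O(\varepsilon^2)=\varepsilon G(z)+O(\varepsilon^2).$$

Finally, $G(z)=G(\Phi_\varepsilon)+O(\varepsilon)$. □

**Theorem 3.9.** *Let $k\ge1$ and $l,\lambda>0$. There is a model problem in $\mathbb R^{k+1}$, with $t=r=1$, on which Algorithm 3.2 with weights $l,\lambda$ simulates every continuous vector field on $\mathbb R^k$, on every compact set, with every accuracy.*

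*Proof.* Let $G_1,G_2,\dots$ list the polynomial vector fields on $\mathbb R^k$ with rational coefficients, each infinitely often. Choose pairwise disjoint balls $U_m=\mathbb B(p_m,r_m)$ of $E$, all contained in one compact subset of $\Sigma$. The affine map

$$\iota_m(\zeta)=p_m+\frac{r_m}{m+2}\,\zeta$$

sends $\mathbb B(0,m+2)$ onto $U_m$. Let $\widetilde G_m$ be a smooth field, supported in the interior of $U_m$, such that

$$\widetilde G_m(\iota_m\zeta)=\frac{r_m}{m+2}G_m(\zeta)\qquad(\|\zeta\|\le m+1).$$

Apply Lemma 3.8 to $\widetilde G_m$ to obtain $v_m$ and $\chi_m$, and extend $v_m$ by zero to $\mathbb R^{k+1}$. The open sets

$$O_m=\{e^{\phi B}z:\phi\in\mathbb T,\ z\in\operatorname{int}U_m\}$$

are pairwise disjoint and have bounded union, and $v_m$ is supported in $O_m$. On $O_m$ define

$$\Phi_m=\iota_m^{-1}(z-\varepsilon_m\chi_m),\qquad K_m=\Phi_m^{-1}(\mathbb B(0,m)).$$

Here $\varepsilon_m>0$ is chosen so small that

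(a) $\varepsilon_m\|v_m\|_{C^m}\le2^{-m}$;

(b) $\|\Phi_m-\iota_m^{-1}z\|\le\frac12$ on $O_m$;

(c) $\big\|\varepsilon_m^{-1}\Phi_m'(x)\big(Bx+\varepsilon_mv_m(x)\mathbf 1\big)-G_m(\Phi_m(x))\big\|\le\frac1m$ on $K_m$.

Condition (c) can be met by Lemma 3.8. By (b), $K_m$ is a compact subset of $O_m$. By (a), the function

$$u(x)=\langle\kappa,x\rangle+\sum_{m\ge1}\varepsilon_mv_m(x)$$

is smooth. Apply Lemma 3.7 to $u$ and to a closed ball containing all the $O_m$. This defines the problem, and it gives

$$-V(x)=\gamma(x)\big(Bx+\varepsilon_mv_m(x)\mathbf 1\big)\qquad(x\in O_m). \tag{3.10}$$

Now let $G$, $K$ and $\delta$ be given. By the Weierstrass theorem, there is $m\ge3/\delta$ with $K\subset\mathbb B(0,m)$ and $\|G-G_m\|\le\delta/3$ on $K$. Take $O=O_m$, $\Phi=\Phi_m$ and $\iota=\iota_m$. Since $\chi_m(0,z)=0$, part (i) of Definition 3.5 holds.

Let $w_n\in\Phi^{-1}(K)\subset K_m$ and $\tau=\tau_1\le\mu/L$. If $\tau$ is small, then by (3.2) the segment $[w_n,w_{n+1}]$ lies in a fixed compact neighbourhood of $K_m$ in $O_m$. Taylor's formula gives

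$$\Phi(w_{n+1})=\Phi(w_n)+h_n\big(-\Phi'(w_n)V(w_n)+O(\tau)\big),$$

with a constant that depends only on the problem and on $m$. Put $s_n=h_n\varepsilon_m\gamma(w_n)$. By (3.10) and (c),

$$z_{n+1}=z_n+s_n\big(G(z_n)+\eta_n\big),\qquad\|\eta_n\|\le\frac{2\delta}3+O(\tau).$$

Since $\theta\tau\le h_n\le 2\tau$, we obtain (3.7) for all small $\tau$, with $\sigma=\varepsilon_m\min_{K_m}\gamma$. □

**Remark 3.10.** The last step uses only the form (3.2) of the recursion. It therefore applies also to the plain iteration $x_{n+1}=x_n-h_nV(x_n)$ with small $h_n>0$, for which $s_n$ is comparable to $h_n$. The phenomenon is thus not caused by the inertia or by the correction step.

We now pass to the MSFP. With more sets, no approximation, change of time or change of variables is needed to prescribe $V$.

**Theorem 3.11.** *Let $H_1=\mathbb R^d$.*

*(i) Let $W:\mathbb R^d\to\mathbb R^d$ be smooth, let $K$ be compact, and let $l,\lambda_1,\dots,\lambda_d>0$. There is a model problem with $t=1$ and $r=d$ for which $V=W$ on $K$.*

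*(ii) If $t+r\le d$, then for every choice of $H_2$, $A$, weights and constraint functions, and every $R>0$,*

$$\max_{\|x\|=R}\|V(x)+x\|\ge R.$$

*Hence the field $W(x)=-x$ cannot be uniformly approximated on a ball about the origin with fewer than $d+1$ sets.*

*Proof.* (i) Take $c(x)=R-\langle\mathbf 1,x\rangle$. Choose $R$ so large that $c$ and all coordinates of $Y=W+\frac{lc}{d}\mathbf 1$ are positive on $K$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and for large $N$ put

$$g_j(x)=\tfrac12\|x+N\mathbf e_j\|^2-1,\qquad\rho_j(x)=\frac1{\lambda_jN}\Big(Y_j(x)-\frac{\langle\mathbf 1,Y(x)\rangle}{N+\langle\mathbf 1,x\rangle}\,x_j\Big).$$

Then $\sum_j\lambda_j\rho_j=\langle\mathbf 1,Y\rangle/(N+\langle\mathbf 1,x\rangle)$, and therefore

$$\sum_j\lambda_j\rho_j\nabla g_j=\sum_j\lambda_j\rho_j\,(x+N\mathbf e_j)=Y.$$

As $N\to\infty$, uniformly on $K$, we have $0<\rho_j\to0$ and $g_j/\|\nabla g_j\|^2\to\frac12$. Lemma 3.6 provides the functions $q_j$, and (2.2) gives $V=-\frac{lc}d\mathbf 1+Y=W$ on $K$. For large $N$, the balls $\{g_j\le0\}$ miss $C$.

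(ii) There are at most $d$ vectors $\nabla c_i(0)$ and $\nabla g_j(0)$. Choose a unit vector $e$ orthogonal to all of them except possibly one, and choose its sign so that all the inner products are nonnegative. By monotonicity of gradients,

$$\langle\nabla c_i(Re),e\rangle\ge0,\qquad\langle\nabla g_j(Re),e\rangle\ge0.$$

By (2.2), $\langle V(Re),e\rangle\ge0$. Hence $\langle V(Re)+Re,e\rangle\ge R$. □

## 4. Examples

The examples below are proved rather than computed. In the first two, Algorithm 3.1 converges by Theorem 3.4 on the same problem and from the same starting points, if its initial step is small.

**Example 4.1 (an open set of nonconvergent runs).** Consider the problem of Theorem 3.9 with $k=2$. Let $G(z)=(1-\|z\|)z+Jz$, where $J$ is the rotation by $\pi/2$, and let $K=\{\frac12\le\|z\|\le2\}$.

The field points strictly into $K$ on both boundary circles, and its angular speed is $1$. For small $\delta$, a step (3.7) therefore keeps $z_n$ in $K$ and increases its polar angle by an amount between $s_n/2$ and $2s_n$. Recall that $s_n\ge\sigma\theta\tau_1$. So, for all sufficiently small $\tau_1$, Algorithm 3.2 is bounded and nonconvergent from every starting point in the nonempty open set $\Phi^{-1}(\operatorname{int}K)$.

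**Example 4.2 (chaos for all small steps).** Consider the problem of Theorem 3.9 with $k=3$, so that $H_1=\mathbb R^4$.

*There are disjoint compact sets $K_+,K_-\subset\mathbb R^4$ and $\bar\tau>0$ with the following property. Fix any parameters with $\tau_1\le\min\{\bar\tau,\mu/L\}$ and any signs $\omega_0,\omega_1,\dots\in\{+,-\}$. Then Algorithm 3.2 has a bounded run for which the indices with $w_n\in K_+\cup K_-$ form infinitely many maximal blocks of consecutive integers, and $w_n\in K_{\omega_j}$ throughout block number $j$.*

*Proof.* We simulate a suspension of a Hénon horseshoe [12] and use a path-crossing argument of the kind in [14]. Write points of $\mathbb R^3$ as

$$\big((50+a)\cos\vartheta,\ (50+a)\sin\vartheta,\ b\big),$$

and let $K$ be the solid torus $|a|,|b|\le40$. Let $\psi_1,\psi_2\ge0$ be smooth and $2\pi$-periodic, with integral $1$ over a period, and supported in $(2,3)$ and $(4,5)$ modulo $2\pi$, respectively. Let $G$ be a smooth field given near $K$ by

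$$\dot\vartheta=1,\qquad(\dot a,\dot b)=\frac\pi2\psi_1(\vartheta)(-b,a)+\psi_2(\vartheta)(8b^2-4,0).$$

One turn, starting from $\vartheta=0$, is a quarter rotation followed by a shear. It acts as

$$\mathcal H(a,b)=(8a^2-4-b,\ a).$$

A trajectory starting with $\vartheta=0$ and $|a|,|b|\le2$ stays in $|a|,|b|\le30$ up to time $7$.

Join the points $z_n$ of (3.7) by a polygonal line, traversing the $n$th side in time $s_n$. While its vertices lie in $K$, it satisfies $\|\dot z-G(z)\|=O(\delta)$. Lift $\vartheta$ continuously along the line. By Gronwall's inequality we can fix $\delta$ so small that, whenever the line reaches $\vartheta=2\pi j$ with $|a|,|b|\le2$, the following hold:

- it continues in the interior of $K$ beyond $\vartheta=2\pi(j+1)$, with $\vartheta$ strictly increasing, by less than $1$ on each side;
- while $\vartheta\le2\pi j+1$, the pair $(a,b)$ moves by at most $1/10$;
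- its values $(a_j,b_j)$ at $\vartheta=2\pi j$ satisfy

$$\|(a_{j+1},b_{j+1})-\mathcal H(a_j,b_j)\|\le1/10. \tag{4.1}$$

Take $\Phi,\iota,\bar\tau$ from Definition 3.5. Start at the image under $\iota$ of the point with $\vartheta=0$ and $(a,b)=(a_0,0)$, where $a_0\in I_0=[-1,1]$. The step $\tau_n$ is constant, so each $w_n$ depends continuously on $a_0$. Since $\vartheta$ is strictly increasing, the successive crossings $(a_j,b_j)$ also depend continuously on $a_0$, as long as the earlier ones lie in the square $|a|,|b|\le2$.

We construct compact intervals $I_0\supset I_1\supset\cdots$ such that $a_j(I_j)=[-1,1]$ and, on $I_j$,

$$\omega_ia_i\in[\tfrac14,1]\quad(i<j),\qquad|b_i|\le\tfrac{11}{10}\quad(i\le j).$$

We use the elementary fact that a continuous function on a compact interval maps some compact subinterval onto any given compact interval in its range.

Given $I_j$, choose $I'\subset I_j$ on which $\omega_ja_j$ has range $[\frac14,1]$. By (4.1), $|b_{j+1}|\le\frac{11}{10}$ on $I'$. Moreover,

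$$a_{j+1}\ge4-\tfrac{12}{10}>1\ \text{ where }|a_j|=1,\qquad a_{j+1}\le-\tfrac72+\tfrac{12}{10}<-1\ \text{ where }|a_j|=\tfrac14.$$

So some $I_{j+1}\subset I'$ has $a_{j+1}(I_{j+1})=[-1,1]$.

For $a_0\in\bigcap_jI_j$, the points $w_n$ stay in the compact set $\Phi^{-1}(K)$. The run has the required visits to

$$K_\pm=\Phi^{-1}\big(\{0\le\vartheta\le1,\ \tfrac18\le\pm a\le2,\ |b|\le2\}\big),$$

with one block in each turn. □

**Example 4.3 (three sets and $A=I$).** Let $c,q$ be the functions of Theorem 3.9. On $\mathbb R^{k+2}$, with $A=I$, consider the constraint functions

$$c(x),\qquad q(x,s),\qquad q(x,-s),$$

with weights $l$, $\lambda/2$, $\lambda/2$. They have no common feasible point $(x,s)$, since convexity would give $q(x,0)\le0$ with $x\in C$.

On the hyperplane $s=0$, the last coordinates of the two mirrored displacements cancel. Thus the operator $\widetilde F$ of this problem satisfies $\widetilde F_{(w,0)}(x,0)=(F_w(x),0)$. Runs that start in the hyperplane are therefore exactly the runs of Theorem 3.9. By Remark 3.10, the simulation on this hyperplane also holds for the classical simultaneous subgradient projection method considered in [4], with small relaxation parameters.

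**Example 4.4 (the step restriction in Theorem 3.4 is needed).** Fix $\theta$, $\mu$ and $\tau=\tau_1\le\mu$, and let $\alpha_n=0$. Take $H_1=\mathbb R$, $c\equiv-1$, $Ax=(x,0)$ and

$$q(x,s)=1+Mx^2+s,\qquad M>\frac1{\theta\tau}.$$

Algorithm 3.1 becomes $w\mapsto w-\theta\Delta(w)$, where $\Delta(w)=\tau f_w(w-\tau f_w(w))$ is odd and continuous. By (2.1), $\Delta(w)/w\to2M\tau$ as $w\to0$, while

$$\frac{\Delta(w)}w\le\tau\,\frac{2M(1+Mw^2)}{1+4M^2w^2}\to\frac\tau2\qquad(|w|\to\infty).$$

Hence $\theta\Delta(w)=2w$ for some $w\ne0$, and the algorithm cycles between $w$ and $-w$. So $\bar\tau$ must depend on the constraint functions, and the self-adaptive rule does not enforce such a bound.

## References

[1] J.-B. Baillon, P.L. Combettes, R. Cominetti, *There is no variational characterization of the cycles in the method of periodic projections*, J. Funct. Anal., **262**(2012), 400-408.

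[2] H.H. Bauschke, C. Wang, X. Wang, J. Xu, *On the finite convergence of a projected cutter method*, J. Optim. Theory Appl., **165**(2015), 901-916.

[3] C. Bonatti, L.J. Díaz, *On maximal transitive sets of generic diffeomorphisms*, Publ. Math. Inst. Hautes Études Sci., **96**(2002), 171-197.

[4] D. Butnariu, Y. Censor, P. Gurfil, E. Hadar, *On the behavior of subgradient projections methods for convex feasibility problems in Euclidean spaces*, SIAM J. Optim., **19**(2008), 786-807.

[5] C. Byrne, *A unified treatment of some iterative algorithms in signal processing and image reconstruction*, Inverse Problems, **20**(2004), 103-120.

[6] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8**(1994), 221-239.

[7] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, *The multiple-sets split feasibility problem and its applications for inverse problems*, Inverse Problems, **21**(2005), 2071-2084.

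[8] Y. Censor, M. Zaknoon, *Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review*, Pure Appl. Funct. Anal., **3**(2018), 565-586.

[9] P.L. Combettes, *Inconsistent signal feasibility problems: least-squares solutions in a product space*, IEEE Trans. Signal Process., **42**(1994), 2955-2966.

[10] R. Cominetti, V. Roshchina, A. Williamson, *A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections*, Optimization, **68**(2019), 3-12.

[11] G. Debreu, *Excess demand functions*, J. Math. Econom., **1**(1974), 15-21.

[12] R. Devaney, Z. Nitecki, *Shift automorphisms in the Hénon mapping*, Comm. Math. Phys., **67**(1979), 137-146.

[13] F. Iutzeler, J.M. Hendrickx, *A generic online acceleration scheme for optimization algorithms via relaxation and inertia*, Optim. Methods Softw., **34**(2019), 383-405.

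[14] J. Kennedy, J.A. Yorke, *Topological horseshoes*, Trans. Amer. Math. Soc., **353**(2001), 2513-2530.

[15] D.G. Luenberger, *Optimization by Vector Space Methods*, Wiley, New York, 1969.

[16] F.U. Ogbuisi, Y. Shehu, J.-C. Yao, *Convergence analysis of a new relaxed algorithm with inertial for solving split feasibility problems*, Fixed Point Theory, **25**(2024), 249-270.

[17] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73**(1967), 591-597.

[18] J.A. Sanders, F. Verhulst, J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, New York, 2007.

[19] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38**(2000), 431-446.

[20] F. Wang, *A splitting-relaxed projection method for solving the split feasibility problem*, Fixed Point Theory, **14**(2013), 211-218.

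[21] W.M. Wonham, *On pole assignment in multi-input controllable linear systems*, IEEE Trans. Automat. Control, **12**(1967), 660-665.

[22] Q. Yang, *The relaxed CQ algorithm solving the split feasibility problem*, Inverse Problems, **20**(2004), 1261-1266.
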